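# How Many Subspaces Can the Training Loss Tell Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace meta-learning stores $K$ subspaces of model parameters, adapts to a new task inside each one by gradient descent, and keeps the one with the lowest training loss. We ask when this rule finds the subspace that generated the task. For Gaussian linear regression with $N$ samples and subspaces of dimension $m$ proportional to $N$, we determine the sharp threshold on $\log K$ as a function of the number $T$ of gradient steps. For large $T$, the threshold has order $N$ if $m<N$, order $N/\sqrt T$ if $m=N$, and order $N/T^{3/2}$ if $m>N$. In the last case, the choice between two orthogonal subspaces becomes a coin flip once $T\gg N^{2/3}$, even without label noise. The transition is described by the half-line KPZ equation. A discounted sum along the same gradient trajectory removes the failure and attains the information-theoretic limit.

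## 1. Introduction

A meta-learner that faces heterogeneous tasks can store several kinds of prior knowledge. It must then decide which kind a new task needs. MUSML (Jiang et al., 2022) stores $K$ subspaces, runs $T$ gradient steps in each, and selects the lowest final training loss. The number of steps therefore controls both the adaptation and the statistic used for selection.

The second role has not been analyzed. The excess risk bound of Jiang et al. (their Theorem 3.7) contains the distance from the optimal model to the *selected* subspace, and leaves that distance unestimated. The issue is most acute when every subspace can fit the training set. All $K$ losses then tend to zero, and the selection depends on how fast they do so.

In this paper, we give the learner the true subspaces and ask how many it can tell apart after $T$ steps. Two effects compete. The true subspace has a smaller residual in the slowly fitted directions, but only by a constant factor. Meanwhile, longer training concentrates the loss on fewer directions, so a wrong subspace is more likely to win by chance.

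The contributions are as follows. (i) We find the exact threshold on $\log K$. With the standard step size, one formula covers constant and growing $T$. (ii) We evaluate the threshold for large $T$, with explicit constants, below, at and above the interpolation point $m=N$. (iii) We locate the time at which selection becomes random, and find the limiting accuracy in the critical window for $m>N$. (iv) We give a rule that uses the same iterates and has the best threshold among all rules.

**Notations.** We write $N$ and $T$ for the quantities $N_{tr}$ and $T_{in}$ of Jiang et al. Unless stated otherwise, limits are taken as $N\to\infty$, and $K$ and $T$ may depend on $N$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants. The symbols $O_P$ and $o_P$ denote orders in probability, and $\mathrm{Li}_p$ is the polylogarithm.

## 2. Related Work

**Selecting among models.** Kong et al. (2020) and Tripuraneni et al. (2021) study how to learn structure shared by linear tasks. Nokleby et al. (2015) bound the number of subspaces that an *optimal* classifier can distinguish, by an analogy with channel coding. Our benchmark $C_\star$ is a capacity of this kind. The threshold for the training loss is instead a generalized mutual information in the sense of mismatched decoding (see Scarlett et al., 2020). Lyle et al. (2020) and Ru et al. (2021) select models using whole training curves, and Hodgkinson et al. (2023) give a criterion for interpolating models. Our discounted rule borrows the idea of using the whole curve. None of these works determines how the selection error depends on training time.

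**Optimization on random data.** Paquette et al. (2023) show that the loss of a first-order method on random least squares has a deterministic limit after any fixed number of steps. Zhu & Lu (2026) study large deviations of the test risk of the converged interpolator. Our question requires large deviations of the training loss over the whole range of $T$ in which it concentrates, and its law beyond that range.

**Random matrices.** Tilting the Gaussian weights of a spectral measure is a standard method on the global scale (Guionnet & Maïda, 2005; Gamboa & Rouault, 2011), which corresponds to constant $T$. To reach all intermediate scales, we adapt the loop-equation moment method of Bourgade et al. (2022). The identity between weighted Airy sums and the Kardar–Parisi–Zhang (KPZ) equation is due to Gorin & Sodin (2018), who also point out its relevance to covariance matrices. The function $\Phi_{5/2}$ below appears as a short-time KPZ rate function in Krajenbrink & Le Doussal (2018).

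## 3. Methodology

### 3.1. Linear Regression Tasks

Let $\mathbf S_1,\dots,\mathbf S_K\in\mathbb R^{d\times m}$ be the subspace bases and $\mathbf X\in\mathbb R^{N\times d}$ the training inputs. The ratio $c=m/N$ and the noise level $\sigma\ge0$ are fixed.

**Assumption 3.1.** (i) The entries of the matrices $\mathbf A_k=\mathbf X\mathbf S_k$, $k\le K$, are i.i.d. $\mathcal N(0,1)$. (ii) The labels are $\mathbf y=\mathbf A_{k^\star}\mathbf v^\star+\sigma\boldsymbol\xi$. Here $k^\star$ is uniform, $\mathbf v^\star\sim\mathcal N(\mathbf 0,\mathbf I/m)$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$, independently of each other and of the inputs and bases. (iii) If $c\le1$, then $\sigma>0$.

Part (i) holds for standard Gaussian inputs and orthonormal bases of mutually orthogonal subspaces. It also holds for any $K$ and any $d\ge\max(m,N)$ if $\mathbf X\mathbf X^\top=d\,\mathbf I$ and the bases have independent $\mathcal N(0,1/d)$ entries.

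The spectrum of $\mathbf G_k=\mathbf A_k\mathbf A_k^\top/N$ converges to the Marchenko–Pastur law

$$\mu(d\lambda)=(1-c)_+\delta_0+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\,\mathbb 1_{[\lambda_-,\lambda_+]}\,d\lambda,\qquad\lambda_\pm=(\sqrt c\pm1)^2 .$$

Let $\lambda_0=\min\operatorname{supp}\mu$, and define

$$\theta(\lambda)=\frac{\lambda/c+\sigma^2}{1+\sigma^2},\qquad\theta_0=\theta(\lambda_0)\in(0,1).$$

Thus $\theta(\lambda)$ is the relative variance of the labels along an eigenvector of $\mathbf G_{k^\star}$ with eigenvalue $\lambda$, and $\int\theta\,d\mu=1$.

### 3.2. Selection Rules

In subspace $k$, the base learner runs gradient descent on $\|\mathbf A_k\mathbf v-\mathbf y\|^2/(2N)$. We start it at $\mathbf v=\mathbf 0$ and fix a step size $0<\alpha\le1/\lambda_+$. The value $1/\lambda_+$ is the standard choice, the reciprocal of the limiting smoothness constant. The residual after $t$ steps is $\mathbf e_{k,t}=(\mathbf I-\alpha\mathbf G_k)^t\mathbf y$. The rule of MUSML, and its accuracy, are

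$$\hat k=\arg\min_k\|\mathbf e_{k,T}\|^2,\qquad P_N=\mathbb P(\hat k=k^\star).\tag{1}$$

We compare it with the *discounted rule*, defined for even $T$ by

$$\tilde k=\arg\min_k\sum_{t=0}^{T}\beta^t\langle\mathbf y,\mathbf e_{k,t}\rangle,\qquad\beta=\frac1{1+\alpha c\sigma^2}.\tag{2}$$

For odd $T$, drop the last term. This rule needs the noise level and one extra inner product per step.

### 3.3. Analysis

All proofs are in Appendix A. Define

$$\phi(\lambda)=\Big(\frac{1-\alpha\lambda}{1-\alpha\lambda_0}\Big)^{2T},\qquad n=N\int\phi\,d\mu .$$

The number $n$ counts the directions that still contribute to the loss. It has order $N$, $NT^{-1/2}$ and $NT^{-3/2}$ for $c<1$, $c=1$ and $c>1$, respectively. Define also

$$C_T=\frac N2\,\sup_{u\ge0}\Big\{\int\log(1+u\phi)\,d\mu-\log\Big(1+u\int\theta\phi\,d\mu\Big)\Big\}.\tag{3}$$

**Theorem 3.2.** *Under Assumption 3.1, suppose that $n\to\infty$, and that either $\alpha=1/\lambda_+$ or $T\to\infty$. Then $C_T\asymp n$, and for every $\delta>0$,*

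$$P_N\to1\ \text{ if }\ \log K\le(1-\delta)C_T,\qquad P_N\to0\ \text{ if }\ \log K\ge(1+\delta)C_T .$$

The ratio $C_T/N$ does not depend on $N$. To describe it for large $T$, put

$$\omega=\frac{2\alpha T}{1-\alpha\lambda_0},\qquad\Phi_p(b)=\sup_{u\ge0}\{-\mathrm{Li}_p(-u)-bu\}.$$

**Corollary 3.3.** *As $T\to\infty$,*

$$\frac{C_T}N\sim\begin{cases}\tfrac12\,\mathrm{kl}\big(1-c\,\|\,(1-c)\theta_0\big),&c<1,\\[4pt]\dfrac{\Phi_{3/2}(\theta_0)}{2\sqrt\pi}\;\omega^{-1/2},&c=1,\\[8pt]\dfrac{c^{1/4}\,\Phi_{5/2}(\theta_0)}{4\sqrt\pi\,\lambda_-}\;\omega^{-3/2},&c>1,\end{cases}$$

*where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.*

For $1\ll\log K\ll N$, rule (1) therefore has a sharp deadline. It occurs at $T\asymp(N/\log K)^2$ when $m=N$, and at $T\asymp(N/\log K)^{2/3}$ when $m>N$.

The next Theorem follows a fixed number of subspaces past the range of Theorem 3.2. Let $Z(t,x)$ solve the stochastic heat equation $\partial_tZ=\frac12\partial_x^2Z-\dot WZ$ on $x\ge0$. Here $\dot W$ is space-time white noise, $Z(0,\cdot)=\delta_0$, and $(\partial_xZ+\frac12Z)|_{x=0}=0$. The logarithm of $Z$ is the Cole–Hopf solution of the half-line KPZ equation.

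**Theorem 3.4.** *Under Assumption 3.1, fix $K\ge2$ and $c\ge1$. Let $T_0=\lceil N^{2/3}\rceil$ if $c>1$, and $T_0=N^2$ if $c=1$.*

*(i) If $T/T_0\to0$, then $P_N\to1$.*

*(ii) If $c>1$ and $c^{-1/6}\lambda_-^{2/3}\,\omega N^{-2/3}\to\tau\in(0,\infty)$, then*

$$P_N\to\mathbb P\Big(\theta_0Z_1<\min_{2\le k\le K}Z_k\Big),$$

*where $Z_1,\dots,Z_K$ are independent copies of $Z(2\tau^3,0)$.*

*(iii) If $T/T_0\to\infty$, then $P_N\to1/K$.*

The failure is caused by the selection statistic, since the data identify the subspace at any training time. Let

$$C_\star=-\frac N2\int\log\theta\,d\mu,$$

which is a positive multiple of $N$ by Jensen's inequality.

**Theorem 3.5.** *Under Assumption 3.1, let $\delta>0$. If $T\to\infty$ at any rate and $\log K\le(1-\delta)C_\star$, then $\mathbb P(\tilde k=k^\star)\to1$. If $\log K\ge(1+\delta)C_\star$, the accuracy of every selection rule tends to $0$.*

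## 4. An Example

We report no experiments, and instead evaluate the results in one noiseless case. Take Gaussian inputs and mutually orthogonal subspaces, with $m=4N$, $\sigma=0$ and $\alpha=1/9$. Then $\lambda_-=1$, $\theta_0=1/4$ and $\omega=T/4$, so

$$C_T\sim\sqrt{8/\pi}\;\Phi_{5/2}(1/4)\,\frac N{T^{3/2}},\qquad C_\star=\frac N2\Big(1-3\log\frac43\Big)\approx0.068\,N .$$

Let $K=2$ and $T\to\infty$. The iterates approach the minimum-norm interpolators. In the true subspace, the error is the projection of $\mathbf v^\star$ onto the kernel of $\mathbf A_{k^\star}$, so the test mean squared error tends to $3/4$. In the wrong subspace $k$, it tends to

$$\lim\Big(\|\mathbf v^\star\|^2+\frac{\mathbf y^\top\mathbf G_k^{-1}\mathbf y}N\Big)=1+\int\lambda^{-1}d\mu=\frac43 .$$

For $1\ll T\ll N^{2/3}$, rule (1) has limiting error $3/4$. For $T\gg N^{2/3}$, its limiting error is $3/4$ or $4/3$ with equal probability. The mean, $25/24$, exceeds the error $1$ of predicting zero. There is no overfitting inside the true subspace, where the error decreases at every step. Rule (2) has limiting error $3/4$ in both ranges.

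## 5. Conclusion

When subspaces can interpolate the training set, the logarithm of the number that the final training loss can distinguish decays as a power of the adaptation time. We determined this law exactly and showed that a discounted score avoids the decay. The results concern Gaussian linear tasks with large $N$, well-conditioned bases and exact arithmetic. They do not cover nonlinear networks, or bases whose conditioning is itself meta-learned.

## A. Proofs

Let $\mathbf G=\mathbf A\mathbf A^\top/N$ be a copy of $\mathbf G_k$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. For $i\ge1$, write $\theta_i=\theta(\lambda_i)$ and $\phi_i=\phi(\lambda_i)$, and let $g_i$ be independent standard Gaussians, independent of everything else. We use four published facts.

* **(F1)** In probability, the empirical spectral law tends to $\mu$, and the extreme nonzero eigenvalues tend to $\lambda_\pm$. The transform $s_\mu(z)=\int(\lambda-z)^{-1}d\mu$ solves $zs^2+(z+1-c)s+1=0$ (Bai & Silverstein, 2010).
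* **(F2)** For $c>1$, any fixed number of the variables $c^{1/6}\lambda_-^{-2/3}N^{2/3}(\lambda_--\lambda_i)$, $i=1,2,\dots$, converge jointly in law to the Airy$_1$ points $a_1>a_2>\cdots$. The law of $a_1$ is continuous (Feldheim & Sodin, 2010, Theorem I.2.2).
* **(F3)** For $c=1$, $N^2\lambda_1$ converges to a continuous law (Edelman, 1988).
* **(F4)** For $\tau>0$, $2\sum_ig_i^2e^{\tau a_i}$ has the law of $e^{\tau^3/12}Z(2\tau^3,0)$ (Gorin & Sodin, 2018, Theorem 1.3).

By symmetry, take $k^\star=1$. For a function $f$, let $Q_k(f)=\mathbf y^\top f(\mathbf G_k)\mathbf y/\|\mathbf y\|^2$. Rule (1) minimizes $Q_k(\phi)$. Given $\mathbf G_1$, the vector $\mathbf y$ is centered Gaussian with covariance $(1+\sigma^2)\theta(\mathbf G_1)$. The other $\mathbf G_k$ are orthogonally invariant, and are independent of each other and of $(\mathbf y,\mathbf G_1)$. Hence $Q_1(f),\dots,Q_K(f)$ are independent, with

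$$Q_1(f)\overset d=\frac{\sum_i\theta_if(\lambda_i)g_i^2}{\sum_i\theta_ig_i^2},\qquad Q_k(f)\overset d=\frac{\sum_if(\lambda_i)g_i^2}{\sum_ig_i^2}\quad(k\ge2).\tag{4}$$

For positive numbers $w_i$, Markov's inequality gives

$$\mathbb P\Big(\sum_i(w_i-1)g_i^2\le0\Big)\le\mathbb E\,e^{-\sum_i(w_i-1)g_i^2/2}=\prod_iw_i^{-1/2}.\tag{5}$$

### A.1. Spectral Estimates

**Lemma A.1.** *For $z$ with $\eta=\operatorname{Im}z>0$, let*

$$s=\tfrac1N\operatorname{tr}(\mathbf G-z)^{-1},\quad V=2zs+z+1-c,\quad\Delta=(z-\lambda_-)(z-\lambda_+),\quad\kappa=\frac{4|z|}{N\eta}.$$

*Then $\operatorname{Im}V>0$ and $\mathbb E|V|^2\le2|\Delta|+4\kappa^2$. Moreover, for $0<\delta\le1$,*

$$\mathbb P\big(|V^2-\Delta|>\delta|\Delta|\big)\le8\exp\big(-\delta^2|\Delta|/(60\kappa^2)\big).$$

*Proof.* Put $\mathbf R=(\mathbf G-z)^{-1}$ and $U=V^2-\Delta=4z\,(zs^2+(z+1-c)s+1)$. Since $\operatorname{tr}\mathbf{RG}=N(1+zs)$, we have

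$$B:=\sum_i\frac{\lambda_i}{|\lambda_i-z|^2}=\frac{N\operatorname{Im}(zs)}\eta .$$

It follows that $\operatorname{Im}V=2\operatorname{Im}(zs)+\eta>0$ and $B\le N|V|/(2\eta)$.

Consider the vector field $\mathbf F=\mathbf{RA}$ and the derivation $\mathcal D=\sum_{ij}F_{ij}\,\partial/\partial A_{ij}$. Direct calculation gives

$$\sum_{ij}A_{ij}F_{ij}=N^2(1+zs),\qquad\operatorname{div}\mathbf F=N^2cs-N^2s(1+zs)-\operatorname{tr}\mathbf R^2\mathbf G,$$

$$\mathcal Ds=-\tfrac2N\operatorname{tr}\mathbf R^3\mathbf G,\qquad\mathcal D\bar s=-\tfrac2N\operatorname{tr}\mathbf R\bar{\mathbf R}^2\mathbf G .$$

We have $|\operatorname{tr}\mathbf R^2\mathbf G|\le B$ and $|\mathcal Ds|,|\mathcal D\bar s|\le2B/(N\eta)\le|V|/\eta^2$. As $dU/ds=4zV$, both $|\mathcal DU|$ and $|\mathcal D\bar U|$ are at most $4|z||V|^2/\eta^2$.

Let $\psi=U^{q-1}\bar U^q$ for an integer $q\ge1$. All these functions and their derivatives grow at most polynomially in $\mathbf A$, so Gaussian integration by parts yields

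$$\frac{N^2}{4z}\,\mathbb E[U\psi]=\mathbb E[\mathcal D\psi]-\mathbb E[\psi\operatorname{tr}\mathbf R^2\mathbf G].$$

Consequently,

$$\mathbb E|U|^{2q}\le(2q-1)\kappa^2\,\mathbb E|U|^{2q-2}|V|^2+\tfrac\kappa2\,\mathbb E|U|^{2q-1}|V| .$$

Using $\kappa|U||V|/2\le|U|^2/2+\kappa^2|V|^2/8$ and $|V|^2\le|\Delta|+|U|$, we obtain

$$\mathbb E|U|^{2q}\le4q\kappa^2\,\mathbb E\big[|U|^{2q-2}(|\Delta|+|U|)\big].$$

Let $M=\|U/\Delta\|_{L^{2q}}$ and $b=4q\kappa^2/|\Delta|$. Hölder's inequality gives $M^2\le b(1+M)$. Hence $M\le1+b$, and $M\le2\sqrt b$ when $b\le1$. The case $q=1$ proves the moment bound.

For the tail bound, take $q=\lfloor\delta^2|\Delta|/(16e^2\kappa^2)\rfloor$. If $q\ge1$, then $M\le\delta/e$, so the probability is at most $e^{-2q}$. This is also trivially true for $q=0$, and it implies the stated bound. □

We now rescale the spectrum by $x=\omega(\lambda-\lambda_0)$, so that $\phi=(1-x/2T)^{2T}$. Let $x_i$ be the rescaled eigenvalues, and let $\nu_N$ be the image of $(N/n)\mu$ under this map. Let $\rho_N$ be the law of $\phi$ under the probability measure $(N/n)\phi\,d\mu$. Put

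$$\varepsilon_N=n/N,\qquad\bar\theta_N=(N/n)\int\theta\phi\,d\mu .$$

By passing to subsequences, it suffices to treat three cases. In each, $(\varepsilon_N,\bar\theta_N,\rho_N)$ has a limit $(\varepsilon,\bar\theta,\rho)$ with $0<\bar\theta<1$.

**(a) $T$ is constant.** The triple does not depend on $N$. We have $\bar\theta<1$ because, on $\operatorname{supp}\mu$, $\phi$ strictly decreases while $\theta$ strictly increases and has mean one.

**(b) $T\to\infty$ and $c<1$.** Here $\phi\to\mathbb 1_{\{0\}}$ on $\operatorname{supp}\mu$. So $\varepsilon=1-c$, $\bar\theta=\theta_0$ and $\rho=\delta_1$.

**(c) $T\to\infty$ and $c\ge1$.** Set $(p,D)=(\frac12,\frac1\pi)$ if $c=1$, and $(p,D)=(\frac32,\frac{c^{1/4}}{\pi\lambda_-})$ if $c>1$. The density of $\mu$ is bounded by $D(\lambda-\lambda_0)^{p-1}$ and is asymptotic to it at $\lambda_0$. Also $\phi\to e^{-x}$ locally uniformly, and

$$\phi\le e^{-x}\quad\text{for }x\le5T/2,\tag{6}$$

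since $|1-t|\le e^{-t}$ for $t\le5/4$. The support of $\mu$ lies in $\{x\le2T\}$. Dominated convergence therefore gives

$$n\sim ND\,\Gamma(p)\,\omega^{-p}.\tag{7}$$

The density of $\nu_N$ converges to $x^{p-1}/\Gamma(p)$ on $x>0$ and is bounded by a constant multiple of it. Hence $\varepsilon=0$, $\bar\theta=\theta_0$, and $\rho$ is the law of $e^{-X}$ with $X\sim\mathrm{Gamma}(p,1)$.

In cases (a) and (c), the integrals $\int(1+x^2)^{-1}d\nu_N$ are bounded.

**Lemma A.2.** *In cases (a) and (c), suppose $n\to\infty$. Let $h$ be continuous on $\mathbb R$, and suppose that $(1+x^2)h(x)$ has a finite limit as $|x|\to\infty$. For every $\delta>0$,*

$$\mathbb P\Big(\Big|\frac1n\sum_ih(x_i)-\int h\,d\nu_N\Big|>\delta\Big)\le e^{-\Omega(n^2)}.$$

*Proof.* Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and let $z=\lambda_0+\zeta/\omega$. Define $V_\mu$ as $V$, with $s_\mu$ in place of $s$. Then $V_\mu^2=\Delta$ by (F1), and $\operatorname{Im}V_\mu>0$ as before. In case (c), $\omega\Delta\to-4\sqrt c\,\zeta\notin[0,\infty)$. Together with (7), this gives

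$$|\Delta|\asymp\omega^{-1},\qquad\operatorname{Im}V_\mu\asymp\omega^{-1/2},\qquad n\asymp\frac N{\omega^{3/2}|z|},\qquad\frac{|\Delta|}{\kappa^2}\asymp n^2.\tag{8}$$

These relations are immediate in case (a), where $z$ is fixed.

By Lemma A.1, outside an event of probability $e^{-\Omega(n^2)}$,

$$|V-V_\mu|=\frac{|V^2-\Delta|}{|V+V_\mu|}\le\frac{\delta|\Delta|}{\operatorname{Im}V_\mu}.$$

It follows that

$$\Big|\frac1n\sum_i\frac1{x_i-\zeta}-\int\frac{d\nu_N}{x-\zeta}\Big|=\frac{N|V-V_\mu|}{2n\omega|z|}\tag{9}$$

is $O(\delta)$. This proves the Lemma for finite linear combinations of the functions $\operatorname{Im}(x-\zeta)^{-1}$, including $(1+x^2)^{-1}$.

Under the Cayley transform, the functions $(1+x^2)\operatorname{Im}(x-\zeta)^{-1}$ become the Poisson kernels of the disc. Their span is dense in the continuous functions on the circle. So for any $\delta'>0$, some finite combination differs from $h$ by at most $\delta'/(1+x^2)$, and the general case follows. □

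**Lemma A.3.** *In each of the three cases, suppose $n\to\infty$, and let $H(u)=\int t^{-1}\log(1+ut)\,\rho(dt)$.*

*(i) We have $\max_i(\phi_i+\theta_i)=O_P(1)$. For bounded continuous $h$, in probability,*

$$\frac1n\sum_i\phi_ih(\phi_i)\to\int h\,d\rho,\qquad\frac1n\sum_i\theta_i\phi_i\to\bar\theta .$$

*(ii) For $u,\delta>0$, we have $\frac1n\sum_i\log(1+u\phi_i)\ge H(u)-\delta$ outside an event of probability $e^{-\Omega(n^2)}$.*

*Proof.* In case (a), part (i) follows from (F1). For (ii), apply Lemma A.2 to a continuous, compactly supported minorant of $\log(1+u\phi)\ge0$ that agrees with it on $\operatorname{supp}\mu$.

In case (b), exactly $N-m\sim n$ eigenvalues vanish, which proves (ii). The other $\phi_i$ tend to zero uniformly in probability by (F1), which proves (i).

In case (c), all $x_i$ lie in $[-1,5T/2]$ with probability tending to one. The upper bound follows from (F1). The lower bound is trivial for $c=1$. For $c>1$ it follows from (F2), since (7) gives $\omega=o(N^{2/3})$. By (6),

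$$\sup_{-1\le x\le5T/2}(1+x^2)\,\big|\phi\,h(\phi)-e^{-x}h(e^{-x})\big|\to0 .$$

Apply Lemma A.2 to $(1+x^2)^{-1}$ and to $e^{-x}h(e^{-x})$, cut off continuously to the left of $-1$. This gives the first limit in (i). The second follows because $\theta_i-\theta_0=O(|x_i|/\omega)$ and $(1+x^2)|x|\phi$ is bounded on the same interval. The bound on the maximum follows from (6) and (F1).

For (ii), apply Lemma A.2 to $(1-\delta')\chi(x)\log(1+ue^{-x})$, where $0\le\chi\le1$ is continuous with compact support. For large $N$, this function lies below $\log(1+u\phi)$. Its limiting integral can be made arbitrarily close to $H(u)$ by the choice of $\chi$ and $\delta'$. □

### A.2. Proof of Theorem 3.2

Let $Y_k=Q_k(\phi)/\varepsilon_N$. By Chebyshev's inequality given the eigenvalues, $\sum_ib_i(g_i^2-1)=O_P\big((\sum_ib_i^2)^{1/2}\big)$ for any weights $b_i$ determined by them. So (4), (F1) and Lemma A.3(i) give

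$$Y_1\to\bar\theta,\qquad Y_2\to1\qquad\text{in probability}.\tag{10}$$

This uses only $n\to\infty$.

**Step 1: the optimizer in (3).** Define

$$J(u)=H'(u)=\int\frac{\rho(dt)}{1+ut},\qquad r(u)=\frac{J(u)}{1-\varepsilon uJ(u)},\qquad\Lambda(u,b)=H(u)-\frac{\log(1+\varepsilon ub)}\varepsilon .$$

The last fraction means $ub$ when $\varepsilon=0$. Define $H_N,J_N,r_N,\Lambda_N$ in the same way from $\rho_N$ and $\varepsilon_N$. Then $C_T=\frac n2\sup_u\Lambda_N(u,\bar\theta_N)$. The denominators are positive, because

$$1-\varepsilon_NuJ_N(u)=\int\frac{d\mu}{1+u\phi}\ge\frac1{1+u}.$$

The derivative $\partial_u\Lambda(u,b)$ has the sign of $r(u)-b$, and likewise for finite $N$.

The quantity $\varepsilon_Nr_N(u)$ is the mean of $\phi$ under the probability measure proportional to $d\mu/(1+u\phi)$. Increasing $u$ reweights this measure by a strictly decreasing function of $\phi$, so $r_N$ strictly decreases. The limit $r$ strictly decreases from $1$ to $0$ in all three cases:

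* In (a), $r=r_N$. Since $\alpha=1/\lambda_+$, we have $\int\phi^{-1}d\mu=\infty$. Hence $\varepsilon r(u)\le\big(u\int(1+u\phi)^{-1}d\mu\big)^{-1}\to0$.
* In (b), $r(u)=1/(1+cu)$.
* In (c), $r=J$, and $\rho$ has no atom at zero.

Let $u_\star\in(0,\infty)$ solve $r(u_\star)=\bar\theta$. Since $r_N\to r$ pointwise, the maximizers of $\Lambda_N(\cdot,\bar\theta_N)$ tend to $u_\star$. The functions $H_N$ are 1-Lipschitz, so $\Lambda_N\to\Lambda$ locally uniformly. Therefore

$$C_T/n\to I:=\tfrac12\Lambda(u_\star,\bar\theta)>0 .\tag{11}$$

**Step 2: success below the threshold.** For $u,b>0$, set $w_i=(1+u\phi_i)/(1+\varepsilon_Nub)$. Then

$$\sum_i(w_i-1)g_i^2=\frac u{1+\varepsilon_Nub}\Big(\sum_i\phi_ig_i^2-\varepsilon_Nb\sum_ig_i^2\Big),\tag{12}$$

which is nonpositive exactly when $Y_2\le b$. By (5) and Lemma A.3(ii),

$$\mathbb P(Y_2\le b)\le\exp\big(-\tfrac n2\Lambda(u,b)+o(n)\big).$$

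Take $u=u_\star$, and take $b>\bar\theta$ so close to $\bar\theta$ that $\frac12\Lambda(u_\star,b)>(1-\delta)I$. If $\log K\le(1-\delta)C_T$, then

$$1-P_N\le\mathbb P(Y_1\ge b)+K\,\mathbb P(Y_2\le b)\to0 .$$

**Step 3: failure above the threshold.** Take $u>u_\star$ and $b=r(u)<\bar\theta$, with $u$ so close to $u_\star$ that $\frac12\Lambda(u,b)<(1+\delta)I$. Let $\mathbb Q$ keep the law of the eigenvalues and, given them, make the $g_i$ independent $\mathcal N(0,1/w_i)$. These variances are bounded, and $1+\varepsilon ub=(1-\varepsilon uJ(u))^{-1}$. By Lemma A.3(i) and Chebyshev's inequality, in $\mathbb Q$-probability,

$$\frac1n\sum_i\phi_ig_i^2\to(1+\varepsilon ub)J(u)=b,\qquad\frac1N\sum_ig_i^2\to(1+\varepsilon ub)(1-\varepsilon uJ(u))=1 .$$

Thus, under $\mathbb Q$, we have $Y_2\to b$, and the sum (12) is $o_P(n)$. Consequently,

$$\frac1n\log\frac{d\mathbb P}{d\mathbb Q}=-\frac1{2n}\sum_i\log w_i+\frac1{2n}\sum_i(w_i-1)g_i^2\to-\tfrac12\Lambda(u,b)$$

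in $\mathbb Q$-probability. For $b'\in(b,\bar\theta)$, this gives $\mathbb P(Y_2\le b')\ge\exp(-\frac n2\Lambda(u,b)-o(n))$. If $\log K\ge(1+\delta)C_T$, independence yields

$$P_N\le\mathbb P(Y_1\le b')+\big(1-\mathbb P(Y_2\le b')\big)^{K-1}\to0 .\qquad\square$$

### A.3. Proof of Corollary 3.3

The limit (11) is deterministic and does not require $n\to\infty$. In case (b), it gives

$$\frac{2C_T}N\to\sup_{u\ge0}\big\{(1-c)\log(1+u)-\log(1+(1-c)\theta_0u)\big\}.$$

Substituting $1+u=e^t$ gives the Legendre transform formula for $\mathrm{kl}(1-c\,\|\,(1-c)\theta_0)$. In case (c),

$$H(u)=\frac1{\Gamma(p)}\int_0^\infty\log(1+ue^{-x})\,x^{p-1}dx=-\mathrm{Li}_{p+1}(-u).$$

Hence $C_T\sim\frac n2\Phi_{p+1}(\theta_0)$, and (7) supplies the constants. □

### A.4. Proof of Theorem 3.4

**(i)** Here $n\to\infty$, so the claim follows from (10) and $\bar\theta<1$.

For the other parts, we first show that

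$$\sum_i(1+x_i^2)^{-1}=O_P(1)\qquad\text{when }T\asymp T_0 .\tag{13}$$

In this range, (7) gives $n\asymp1$, and (8) remains valid. Take $\zeta=\mathrm i$. The moment bound of Lemma A.1 gives $|V|+|V_\mu|=O_P(\omega^{-1/2})$. The quantity (9) is therefore $O_P(1)$, and taking imaginary parts proves (13).

**(ii)** By (F2), the variables $x_1,\dots,x_j$ converge jointly in law to $-\tau a_1,\dots,-\tau a_j$. By (F1), (6) and (13),

$$\sum_{i>j}\phi_i\le O_P(1)\,\sup_{x\ge x_j}(1+x^2)e^{-x},$$

where the $O_P(1)$ factor does not depend on $j$. Since $a_j\to-\infty$, this tail vanishes in probability as $N\to\infty$ and then $j\to\infty$. By the conditional Markov inequality, the same holds with the weights $g_i^2$ or $\theta_ig_i^2$ inserted.

For each fixed $i$, we have $\theta_i\to\theta_0$. So (4) shows that $(NQ_k(\phi))_{k\le K}$ converges in law to $(\theta_0W_1,W_2,\dots,W_K)$, where the $W_k$ are independent copies of $\sum_ig_i^2e^{\tau a_i}$. Their law has no atoms, as one sees by conditioning on everything except $g_1$. The claim follows from (F4).

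**(iii)** With probability tending to one, $|1-\alpha\lambda_i|\le1-\alpha\lambda_1$ for all $i$. On this event, $\sum_i\phi_i/\phi_1$ is nonincreasing in $T$. At $T=T_0$ it is $O_P(1)$, by (6), (13) and the bound $x_1=O_P(1)$ from (F2) or (F3). It is therefore $O_P(1)$ for $T\ge T_0$.

Each numerator in (4) is at least its first term, and $\theta_1\to\theta_0>0$. Hence, for every $k$, including $k=1$,

$$\log\big(NQ_k(\phi)\big)=2T\log\frac{1-\alpha\lambda_1(\mathbf G_k)}{1-\alpha\lambda_0}+O_P(1).$$

Multiply by $T_0/T\to0$. By (F2) or (F3), the resulting $K$ variables converge to independent variables with a common continuous law. Each is the smallest with probability tending to $1/K$. □

### A.5. Proof of Theorem 3.5

**The discounted rule.** We may take $T$ even. Rule (2) minimizes $Q_k(f_T)$, where

$$f_T(\lambda)=\sum_{t=0}^T\varrho^t,\qquad\varrho=\beta(1-\alpha\lambda).$$

We have $f_T\ge1/2$ everywhere. This is clear for $\varrho\ge0$, and for $\varrho<0$ we have $f_T=(1+|\varrho|^{T+1})/(1+|\varrho|)$.

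By the choice of $\beta$, we have $1-\varrho=\theta(\lambda)/L$, where $L=(\alpha\beta c(1+\sigma^2))^{-1}$. On $\operatorname{supp}\mu$, we have $0\le\varrho\le\beta(1-\alpha\lambda_0)<1$. So $f_T\to L/\theta$ uniformly on a neighborhood of $\operatorname{supp}\mu$, and (4) and (F1) give $Q_1(f_T)\to L$ in probability.

Let $0\le\chi\le1$ be continuous, compactly supported in that neighborhood, and equal to one on $\operatorname{supp}\mu$. Since $\log(2f_T)\ge0$, we have $\log(2f_T)\ge\chi\log(2L/\theta)-o(1)$ uniformly. Fix $\delta'>0$. Case (a) of Lemma A.2 applies to any fixed continuous function of $\lambda$ with compact support. Outside an event of probability $e^{-\Omega(N^2)}$, it gives

$$\frac1N\sum_i\log f_T(\lambda_i)\ge\log L-\int\log\theta\,d\mu-\delta' .$$

Applying (5) with $w_i=f_T(\lambda_i)/(Le^{\delta'})$ yields

$$\mathbb P\big(Q_2(f_T)\le Le^{\delta'}\big)\le e^{-C_\star+\delta'N}+e^{-\Omega(N^2)}.$$

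Choose $\delta'<\delta C_\star/N$ and take a union bound over the wrong subspaces.

**The converse.** This is the usual information-density argument. Given the inputs and bases, let $\gamma_k$ be the density of $\mathcal N(\mathbf 0,(1+\sigma^2)\theta(\mathbf G_k))$. Let $\gamma_0$ be the density of $\mathcal N(\mathbf 0,(1+\sigma^2)\mathbf I)$. For any rule $\check k$ and any $M>0$,

$$\mathbb P(\check k=k^\star)\le\mathbb P\big(\gamma_{k^\star}(\mathbf y)>M\gamma_0(\mathbf y)\big)+\frac MK\sum_k\mathbb E\int\mathbb 1\{\check k=k\}\,\gamma_0(\mathbf y)\,d\mathbf y .$$

The last term equals $M/K$. By (F1),

$$\log\frac{\gamma_{k^\star}(\mathbf y)}{\gamma_0(\mathbf y)}\overset d=-\frac12\sum_i\log\theta_i+\frac12\sum_i(\theta_i-1)g_i^2=C_\star+o_P(N).$$

With $M=e^{(1+\delta/2)C_\star}$, both terms tend to zero. □
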